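# Generalized potential games with many players do not form a Borel set

Claude

*Autonomous unpublished manuscript*

**Abstract** Regularized best-response methods converge, under standard assumptions, on generalized potential games, which are defined by the existence of a continuous potential. We determine how hard it is to recognize these games. It suffices to consider mixed extensions of finite games with two actions per player and a fixed, sufficiently large number of players. In this finite-dimensional space the generalized potential games form an analytic set that is not Borel. In fact, every analytic subset of $[0,1]$ is the trace of this set on a line segment. For rational costs the recognition problem is $\Sigma^1_1$-complete. Consequently, some rational generalized potential games have no computable potential, and the characterization of the class by transfinite improvement cycles cannot be stopped at any countable stage.

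**Keywords** Generalized potential game · Best-response algorithm · Analytic set · Hilbert's tenth problem

## 1 Introduction

Consider a game with $N$ players in which player $\nu$ chooses $x^\nu\in X_\nu(x^{-\nu})$ so as to minimize a cost $\theta_\nu(x^\nu,x^{-\nu})$, where $x^{-\nu}$ collects the choices of the other players. In the regularized Gauss-Seidel method the players take turns replacing their current choice $x_k^\nu$ by a solution of

$$\min_{x^\nu}\ \theta_\nu(x^\nu,x^{-\nu})+\tau\|x^\nu-x^\nu_k\|^2\quad\text{s.t. } x^\nu\in X_\nu(x^{-\nu}).$$

Facchinei, Piccialli and Sciandrone [5] introduced the class of Generalized Potential Games (GPGs). They proved that on this class, under continuity, convexity and inner semicontinuity assumptions, all cluster points of the method are equilibria. One of their aims was a convergence theory whose range of application is easy to identify, and in their applications the potential can indeed be read off from the costs. This raises the question of a general test for membership in the class.

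For exact potentials, Monderer and Shapley [11] gave tests based on cycles of length four and on cross derivatives, and they pointed out that no comparable test was known for ordinal potentials. Voorneveld and Norde [15] characterized ordinal potentials, without continuity, by a cycle condition and an order condition. Kukushkin [8] studied potentials through transfinite improvement paths. Ewerhart [4] found necessary conditions for smooth games; see also [2]. The work closest to ours is that of Nie, Tang and Xu [12], who gave a sufficient condition for a polynomial game to be a GPG, with a sum-of-squares certificate.

We show that no test based on countably many inequalities can be both necessary and sufficient. Let $\mathcal G_N=\mathbb R^{N2^N}$ be the space of $N$-player games with two actions per player, played in mixed strategies, and let $\mathcal P_N\subset\mathcal G_N$ be the set of GPGs. Our main result, Theorem 7.1, states that for every sufficiently large $N$:

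1. The set $\mathcal P_N$ is analytic, and every analytic subset of $[0,1]$ is the trace of $\mathcal P_N$ on some line segment of $\mathcal G_N$. In particular, $\mathcal P_N$ is not Borel.
2. Deciding whether a game in $\mathcal G_N$ with rational costs belongs to $\mathcal P_N$ is $\Sigma^1_1$-complete.

For comparison, the exact potential games form a linear subspace of $\mathcal G_N$, and the games without improvement cycles form a closed set.

Both statements go well beyond undecidability, which is known for other questions on game dynamics [1]. An undecidable class may still be described by an infinite list of inequalities or by a condition on limits. Statement 1 excludes every criterion built from continuous functions of the costs by countably many limits, inequalities and logical operations. Statement 2 excludes every criterion expressible in first-order arithmetic.

The proof uses two classical ideas. The first is the theorem of Hurewicz that uncountability of a compact set is not a Borel property [7, Sect. 27]. Non-Borelness is a familiar way of ruling out classifications in dynamics [6], and the alternation of transitive and topological closure has been used to obtain a completeness result in symbolic dynamics [16]. The second idea is to bring Hilbert's tenth problem into analysis through a periodic function, as in [13]. Our contribution is a mechanism that realizes both ideas with costs that are affine in every variable.

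Section 2 fixes the setting. Section 3 presents two examples that serve as building blocks. In Sect. 4 we construct a family of games, each associated with a closed subset of the line. Sections 5 and 6 treat the cases in which this set is countable and suitably uncountable. Section 7 contains the main theorem and its consequences.

## 2 Generalized potential games

A game in $\mathcal G_N$ has feasible set $[0,1]^N$, where $x^\nu$ is the probability of the second action of player $\nu$. Its costs are *multi-affine*, that is, affine in each variable separately. The marginal cost

$$g_\nu=\partial\theta_\nu/\partial x^\nu$$

is multi-affine and does not depend on $x^\nu$. Conversely, any such functions $g_\nu$ define a game in $\mathcal G_N$ through $\theta_\nu=x^\nu g_\nu$. We shall specify games in this way.

An *improvement* $x\to x'$ is a change of one coordinate $\nu$ whose *gain* $\theta_\nu(x)-\theta_\nu(x')$ is positive. Thus a player improves by raising $x^\nu$ if $g_\nu<0$, and by lowering it if $g_\nu>0$. An *improvement cycle* is a finite closed sequence of improvements.

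The condition on the feasible sets in [5, Definition 2.1] holds trivially for these games, as do Assumptions A1–A3 of [5]. The definition therefore reduces to the following one.

**Definition 2.1** A game in $\mathcal G_N$ is a GPG if there are a continuous function $P$ and a forcing function $\sigma:\mathbb R_+\to\mathbb R_+$ such that

$$P(x)-P(x')\ge\sigma\big(\theta_\nu(x)-\theta_\nu(x')\big)$$

for every improvement $x\to x'$ of every player $\nu$. Forcing means that $\sigma(t_k)\to0$ implies $t_k\to0$.

We call a continuous function on the cube a *potential* if it decreases strictly along every improvement.

**Lemma 2.2** *A game in $\mathcal G_N$ is a GPG if and only if it has a potential.*

*Proof* A forcing function is positive on $(0,\infty)$, which gives necessity. Conversely, let $P$ be a potential. Set $\sigma(0)=0$. For $t>0$, let $\sigma(t)$ be the least of $1$ and the numbers $P(x)-P(x')$ over improvements with gain at least $t$. These improvements form a compact set, so $\sigma(t)>0$. Since $\sigma$ is nondecreasing, it is forcing. ∎

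We recall some terminology from [7, 14]. A subset of $\mathbb R^n$ is *analytic* if it is the projection of a closed subset of $\mathbb R^n\times\mathbb N^{\mathbb N}$. Projections of Borel subsets of Polish spaces are analytic, and some analytic subsets of $[0,1]$ are not Borel.

A set of integers is $\Sigma^1_1$ if it is defined by an existential quantifier over functions followed by an arithmetical formula. It is $\Sigma^1_1$-*complete* if, in addition, every $\Sigma^1_1$ set reduces to it by a computable map. Such a set is not arithmetical. Finally, a subset of $\mathbb R^n$ is *effectively open* if it is the union of a computably enumerable family of rational open boxes.

## 3 Discussion and examples

### 3.1 Continuity detects countability

We shall force the potential, along a certain segment, to be locally constant outside a closed set $F\subset\mathbb R$. Whether it must then be constant depends on the size of $F$.

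Call $F$ *thick* if, for every $\eta>0$, it has uncountably many points in each of the intervals $(\frac12-\eta,\frac12)$ and $(\frac12,\frac12+\eta)$.

**Lemma 3.1** *Let $F\subset\mathbb R$ be closed.*

(i) *If $F$ is countable, every continuous function on an interval that is locally constant outside $F$ is constant.*

(ii) *If $F$ is thick, there is a bounded, uniformly continuous, nondecreasing function $\gamma$ on $\mathbb R$ that is constant on every interval disjoint from $F$ and satisfies $\operatorname{sgn}\gamma(X)=\operatorname{sgn}(X-\frac12)$.*

*Proof* In (i) the range of the function is a countable interval, hence a point. For (ii), each of the sets $F\cap(\frac12-\frac1j,\frac12)$ and $F\cap(\frac12,\frac12+\frac1j)$ carries a nonatomic probability measure. Add these measures with positive summable weights. Let $\gamma$ be the distribution function of the sum minus its value at $\frac12$. ∎

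### 3.2 A potential game can count

Let six players control $y=(c,d,u_0,u_1,v_0,v_1)\in[0,1]^6$ and share the cost

$$C_h(y)=(1-c)u_0+cu_1+(1-d)v_0+dv_1+hcd,\qquad 0<h\le1 .$$

We call this game a *counter*. Put

$$A_0=(0,0,0,0,1,1),\qquad B_0=(0,0,1,1,0,0),\qquad \ell_0(y)=u_0+u_1-v_0-v_1 .$$

When $(c,d)$ goes once around the unit square, the $u$'s can rise by $h$ and the $v$'s can fall by $h$ at constant cost. If $1/h$ is an integer, an arbitrarily small bias therefore carries the players from near $A_0$ to near $B_0$.

**Lemma 3.2** *Let $h=1/n$ with $n$ a positive integer, and let $0<\varepsilon<1$. There are points $y^-,y^+\in[0,1]^6$ with*

$$\|y^--A_0\|_1=\|y^+-B_0\|_1=\varepsilon/2$$

*such that a sequence of improvements for the common cost $C_h-\varepsilon\ell_0$ leads from $y^-$ to $y^+$, and one for $C_h+\varepsilon\ell_0$ leads from $y^+$ to $y^-$.*

*Proof* Let $\eta=h\varepsilon/4$ and $h'=h-2\eta$, so that $nh'=1-\varepsilon/2$. Set

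$$y^-=(0,0,\eta,0,\eta+nh',1),\qquad y^+=(0,0,\eta+nh',1,\eta,0).$$

Starting from $y^-$, make the following moves for $k=0,\dots,n-1$. The last column is the derivative of $C_h-\varepsilon\ell_0$ with respect to the variable that moves.

| Move | New value | Derivative |
|---|---|---|
| raise $u_1$ (omit if $k=0$) | $kh'$ | $-\varepsilon/2$ |
| raise $c$ | $1-\varepsilon/2$ | $-\eta$ |
| lower $v_1$ | $(n-k-1)h'$ | $\varepsilon$ |
| raise $d$ | $1$ | $-\eta$ |
| raise $u_0$ | $\eta+(k+1)h'$ | $-\varepsilon/2$ |
| lower $c$ | $\varepsilon/2$ | $\eta$ |
| lower $v_0$ | $\eta+(n-k-1)h'$ | $\varepsilon$ |
| lower $d$ | $0$ | $\eta$ |

Finally raise $u_1$ to $1$, with derivative $-\varepsilon/2$, and lower $c$ to $0$, with derivative $\varepsilon/2-\eta>0$. This gives $y^+$.

Exchanging $(c,u_0,u_1)$ with $(d,v_0,v_1)$ preserves $C_h$, changes the sign of $\ell_0$, and exchanges $y^-$ with $y^+$. This gives the return path. ∎

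### 3.3 The count is rigid

If $1/h$ is not an integer, a function that is monotone along improvements separates $A_0$ from $B_0$. Such a function persists under small linear perturbations of the cost.

**Lemma 3.3** *There are a constant $K$ and a smooth function $W(y,\zeta,h)$, defined for $y\in[0,1]^6$, $\|\zeta\|_\infty\le\frac14$ and $0<h\le1$, such that*

(i) $\partial_jW\cdot\partial_j(C_h(y)+\zeta^Ty)\ge0$ *for each coordinate $j$ of $y$;*

(ii) $\|\nabla_{(y,\zeta)}W\|\le Kh^{-2}$;

(iii) $W(A_0,0,h)-W(B_0,0,h)\ge h^3\operatorname{dist}(1/h,\mathbb Z)^2/K$.

*Proof* First consider $C_1$ on all of $\mathbb R^6$. With $\psi(t)=\cos2\pi t$ and $S=(1-c)u_0+cu_1$, define

$$I=(1-d)\,\psi(C_1-v_0)+d\,\psi(C_1-v_1)-(u_1-u_0+d)\big(\psi(S+c)-\psi(S)\big).$$

We claim that $\partial_jI=0$ wherever $\partial_jC_1=0$.

- For $u_0$ or $u_1$, the condition means $c=1$ or $c=0$, respectively. The first two terms have zero derivative, and the third vanishes identically by periodicity.
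- For $v_0$, the condition means $d=1$. The first term vanishes, the second has zero derivative, and the third does not contain $v_0$. The case of $v_1$ is analogous.
- For $c$, the condition means $u_1-u_0+d=0$. The first two terms have zero derivative, and the third vanishes for all $c$.
- For $d$, the condition means $v_1-v_0+c=0$. Then $C_1-v_0=S$ and $C_1-v_1=S+c$, so
$$\partial_dI=\psi(C_1-v_1)-\psi(C_1-v_0)-\psi(S+c)+\psi(S)=0 .$$

Next let $\alpha=1+\zeta_{u_0}+\zeta_{u_1}$ and $\beta=1+\zeta_{v_0}+\zeta_{v_1}$, both in $[\frac12,\frac32]$. Define $\tilde y$ by

$$\tilde c=\frac{c+\zeta_{u_1}}{\alpha},\qquad \tilde u_0=\frac{u_0}{h\beta},\qquad \tilde u_1=\frac{u_1+\zeta_c-h\zeta_{v_1}}{h\beta},$$

$$\tilde d=\frac{d+\zeta_{v_1}}{\beta},\qquad \tilde v_0=\frac{v_0}{h\alpha},\qquad \tilde v_1=\frac{v_1+\zeta_d-h\zeta_{u_1}}{h\alpha}.$$

Each new variable is an increasing affine function of the corresponding old one. Expanding shows that $h\alpha\beta\,C_1(\tilde y)$ differs from $C_h(y)+\zeta^Ty$ by a term independent of $y$.

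The function $\partial_jC_1$ is affine, with gradient of norm at least $1$. Hence $\tilde y$ lies within distance $|\partial_jC_1(\tilde y)|$ of its projection on the hyperplane $\{\partial_jC_1=0\}$. Both points lie in a ball of radius $O(1/h)$ about the origin. On that ball the first derivatives of $I$ are $O(h^{-2})$ and the second derivatives are $O(h^{-3})$. By the claim, there is an absolute constant $K_0$ with

$$|\partial_jI(\tilde y)|\le K_0h^{-3}|\partial_jC_1(\tilde y)| .$$

Thus $W=C_1(\tilde y)+h^3I(\tilde y)/K_0$ satisfies (i). Its gradient in $\tilde y$ is $O(1/h)$, and so is the derivative of $\tilde y$ in $(y,\zeta)$. This gives (ii).

For $\zeta=0$ we have $C_1(\tilde y)=1/h$ at both $A_0$ and $B_0$, while $I(\tilde y)$ equals $1$ at $A_0$ and $\cos(2\pi/h)$ at $B_0$. Since $1-\cos2\pi t\ge8\operatorname{dist}(t,\mathbb Z)^2$, (iii) follows. ∎

## 4 A family of games

Fix an effectively open set $\mathcal O\subset\mathbb R^3$. For $\xi=(\xi_1,\xi_2)\in[0,1]^2$ put

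$$F_\xi=\{X\in\mathbb R:(\xi_1,\xi_2,X)\notin\mathcal O\}.$$

We construct a game $\Gamma_\xi$ that is not a GPG if $F_\xi$ is countable, and is a GPG if $F_\xi$ is thick.

### 4.1 Diophantine description of the open set

Call $(k_0,k_1,k_2,k_3)\in\mathbb Z^4$ *admissible* if $k_0\ge1$ and

$$\{\xi'\in\mathbb R^3:\ |k_0\xi'_i-k_i|\le5,\ i=1,2,3\}\subset\mathcal O .$$

By compactness, the admissible tuples are computably enumerable. The Davis–Putnam–Robinson–Matiyasevich theorem [10] states that every computably enumerable set of integer tuples is a projection of the set of integer zeros of an integer polynomial.

In that polynomial, replace powers by products of copies of the variables, and add equations stating that the copies agree. We obtain an even number $m$ and finitely many multi-affine integer polynomials $q_l$ in $k=(k_0,\dots,k_{m/2-1})$ with the following property: a tuple $(k_0,\dots,k_3)$ is admissible if and only if it extends to a common integer zero of the $q_l$.

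We use parameters $p=(h_1,\dots,h_m,r_1,\dots,r_8)\in[0,1]^{m+8}$ and write

$$H=\prod_{i=1}^m h_i,\qquad \kappa_j=\frac1{h_{2j+1}}-\frac1{h_{2j+2}},\qquad \lambda=r_1,\qquad\rho=\frac{r_7}4,\qquad\mu=r_8H .$$

The expressions $H\kappa_j$, $\mu\kappa_j$ and $Hq_l(\kappa)$ are multi-affine polynomials in $p$, and they are understood as such also when $H=0$.

We also use a rational number $\delta\in(0,\frac12]$. It depends only on the system $(q_l)$ and is fixed in the proof of Lemma 6.2.

### 4.2 Players and costs

Each of the following variables ranges over $[0,1]$ and is controlled by a separate player:

- the coordinates of $p$;
- the coordinates of $m$ counters $y_1,\dots,y_m$;
- three *lift* variables $w,w_0,w_1$, with *height* $U=(1-w)w_0+ww_1$;
- two *fuel* variables $f_0,f_1$, two *switch* variables $s,t$, and an *observer* $o$;
- one *tester* $z$ for each residual $e_z$ in the following list, where $r_0=1$:

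$$
\begin{array}{ll}
\text{(T1)}& Hq_l(\kappa)\ \text{ for each } l,\qquad 32(r_i-\delta Hr_{i-1})\ \text{ for } i=1,\dots,8;\\[2pt]
\text{(T2)}& \mu(\kappa_0\xi_i-\kappa_i)\ \text{ for } i=1,2;\\[2pt]
\text{(T3)}& \mu(\kappa_0U-\kappa_3);\\[2pt]
\text{(T4)}& \lambda(f_1-f_0)\pm4\mu,\ \text{ with testers denoted by } z_\pm .
\end{array}
$$

Let $Y\in[0,1]^D$ collect the counters and the testers. Let $A$ be the vertex with all counters at $A_0$ and all testers at $0$. Let $B$ be the vertex with all counters at $B_0$ and all testers at $1$. The functions

$$a=\|Y-A\|_1,\qquad b=\|Y-B\|_1,\qquad \ell=\tfrac12(a-b)$$

are affine on the cube, and $\ell$ equals $\sum_i\ell_0(y_i)+\sum_z z$ up to a constant. Define

$$\omega=2(1-s)t-1,\qquad L=(1-s)(1-t)(\rho-a)+st(b-\rho)+\omega\ell ,$$

$$\Phi=U-\tfrac12+\lambda\Big(\omega w-w_0-w_1+3f_0+3f_1+\sum_{i=1}^mC_{h_i}(y_i)\Big)+\sum_z z\,e_z+\mu L ,$$

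and put $\Psi=(1+o)\Phi$ and $M=5D(\lambda+\mu)$. The marginal costs of $\Gamma_\xi$ are

$$
g_\nu=\begin{cases}
0&\text{for the parameters},\\
\partial_\nu\Phi&\text{for the counters, testers and fuel},\\
r_2\,\partial_\nu\Phi&\text{for the lift},\\
\Phi&\text{for the observer},\\
\partial_s\Psi+Mt&\text{for } s,\\
\partial_t\Psi+M(1-s)&\text{for } t .
\end{cases}
\tag{1}
$$

The function $\Phi$ is multi-affine and does not contain $o$. Its derivatives in the lift variables do not contain $r_2$. Hence each $g_\nu$ is multi-affine and independent of $x^\nu$. So $\xi\mapsto\Gamma_\xi$ is an affine map with rational coefficients into some $\mathcal G_N$.

We record the properties of (1) that will be used. The gradient $\nabla_YL$ depends only on $(s,t)$, and its entries have absolute value at most $2$. It equals $-\nabla\ell$ at $(s,t)=(1,0)$ and $\nabla\ell$ at $(s,t)=(0,1)$. Moreover,

$$g_z=e_z+\mu\,\partial_zL,\qquad g_{y_i}=\lambda\nabla C_{h_i}(y_i)+\mu\nabla_{y_i}L,\qquad g_{f_0},\,g_{f_1}\ge\lambda. \tag{2}$$

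For the switch, differentiation gives

$$g_s=(1+o)\mu(1-t)(a-\rho)+tM_s,\qquad g_t=(1+o)\mu s(b-\rho)+(1-s)M_t, \tag{3}$$

where

$$M_s=M+(1+o)\big(\mu(b-\rho-2\ell)-2\lambda w\big),\qquad M_t=M+(1+o)\big(\mu(a-\rho+2\ell)+2\lambda w\big).$$

By the choice of $M$, both $M_s$ and $M_t$ are at least $\lambda+\mu$. In particular,

$$a\ge\rho\ \Rightarrow\ g_s\ge0,\qquad\qquad b\ge\rho\ \Rightarrow\ g_t\ge0. \tag{4}$$

Informally, the game works as follows. By (4), the switch can keep turning only if $Y$ shuttles between $A$ and $B$. The counters and testers permit this only when $p$ encodes a Diophantine certificate that $(\xi,U)\in\mathcal O$. Each turn can then raise $U$ by $\lambda$. It also uses up a much smaller amount of fuel, which prevents cycles but becomes invisible as $p\to0$.

## 5 The case of a countable section

For $X\in(0,1)$ and $o\in[0,1]$, let $x(X,o)$ be the profile with observer value $o$ and

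$$p=0,\quad Y=A,\quad s=t=0,\quad f_0=f_1=1,\quad w=0,\quad w_0=w_1=X .$$

**Lemma 5.1** *Let $P$ be a potential of $\Gamma_\xi$ and fix $o$. The function $X\mapsto P(x(X,o))$ is nondecreasing on $(0,1)$ and locally constant outside $F_\xi$.*

*Proof* *Monotonicity.* If $r_2>0$ and all other parameters vanish, every move of a lift player that lowers $U$ is an improvement. Letting $r_2\to0$ shows that at $p=0$ such moves do not increase $P$. For $X'<X$ and small $\eta>0$, each move of $(w,w_0,w_1)$ in

$$(0,X,X-\eta)\to(\tfrac12,X,X-\eta)\to(\tfrac12,X',X-\eta)\to(\tfrac12,X',X'+\eta)\to(0,X',X'+\eta)$$

lowers $U$. Letting $\eta\to0$ gives $P(x(X',o))\le P(x(X,o))$.

*Local constancy.* Let $\bar X\in(0,1)\setminus F_\xi$. Taking $k_0$ large and rounding, we find an admissible tuple with $|k_0\xi_i-k_i|\le\frac12$ for $i=1,2$ and $|k_0\bar X-k_3|\le\frac12$. Extend it to a common integer zero $k$ of the $q_l$. Let $X<X'$ belong to the open interval

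$$\{X\in(0,1):|k_0X-k_3|<1\},$$

which contains $\bar X$. It suffices to prove that $P(x(X',o))\le P(x(X,o))$.

For a large integer $n$, choose integers $n_i\ge n$ with $n_{2j+1}-n_{2j+2}=k_j$. Set $h_i=1/n_i$ and $r_i=(\delta H)^i$. Then $p\to0$ as $n\to\infty$. The residuals (T1) vanish. The residuals (T2) and (T3) have absolute value less than $\mu$ as long as $U\in[X,X']$.

Put $\varepsilon=\mu/\lambda=\delta^7H^8$. Then $\varepsilon/\lambda\to0$, and for large $n$ we have $m\varepsilon/2<\rho$. If $z$ is the tester (T3), the number $\chi_0=1+\mu k_0z$ lies in $[1,\frac32]$ for large $n$, and

$$g_{w_1}=r_2(\chi_0w-\lambda),\quad g_{w_0}=r_2\big(\chi_0(1-w)-\lambda\big),\quad g_w=r_2\big(\chi_0(w_1-w_0)+\lambda\omega\big).$$

Start from $x(X,o)$, but with these parameters and with each counter at its point $y^-$ from Lemma 3.2. By (2), (3) and the last display, every move in the following *round* is an improvement.

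1. Since $a=m\varepsilon/2<\rho$, raise $s$ to $1$. Now $(s,t)=(1,0)$ and $\omega=-1$.
2. Move each counter to $y^+$. Lower $f_1$ until $f_1-f_0=-4\varepsilon$. Now $e_z<\mu$ for all testers; raise them to $1$. Raise $w_1$ to $w_0+\lambda/2$, and then raise $w$ to $1$.
3. Since $b=m\varepsilon/2<\rho$, raise $t$ to $1$. Then lower $s$ to $0$. Now $(s,t)=(0,1)$ and $\omega=1$.
4. Move each counter to $y^-$. Lower $f_0$ until $f_1-f_0=4\varepsilon$. Now $e_z>-\mu$ for all testers; lower them to $0$. Raise $w_0$ to $w_1+\lambda/2$, and then lower $w$ to $0$.
5. Lower $t$ to $0$.

A round restores $Y,s,t,w$, raises $w_0$ by $\lambda$, and ends with $w_1=w_0-\lambda/2$. It lowers each fuel variable by at most $8\varepsilon$.

Perform $\lfloor(X'-X)/\lambda\rfloor$ rounds. Throughout, $w_0,w_1\in[X,X']$ and $f_0,f_1\ge1-8\varepsilon/\lambda$, so all moves are feasible for large $n$. As $n\to\infty$, the initial profile tends to $x(X,o)$ and the final profile tends to $x(X',o)$. Continuity of $P$ gives the required inequality. ∎

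**Theorem 5.2** *If $F_\xi$ is countable, then $\Gamma_\xi$ is not a GPG.*

*Proof* Suppose that $P$ is a potential. By Lemmas 5.1 and 3.1(i), $P(x(X,o))$ does not depend on $X$. At $x(X,o)$ the observer's marginal cost is $X-\frac12$. Hence

$$P(x(\tfrac34,0))<P(x(\tfrac34,1))\qquad\text{and}\qquad P(x(\tfrac14,1))<P(x(\tfrac14,0)),$$

a contradiction. ∎

## 6 The case of a thick section

We now construct a potential on the whole cube. No improvement changes $p$, so we may work locally in $p$ and combine the results with weights that depend only on $p$. The difficulty is continuity at the closed set

$$Z=\{p:\ \mu=0\text{ and all residuals (T1) vanish}\}.$$

On $Z$ we have $r_i=(\delta H)^i$ and $\delta^8H^9=\mu=0$, so $H=0$ and $r=0$. There $\Phi=U-\frac12$, and every marginal cost except the observer's vanishes. The continuous function

$$E(p)=4M+\max\big|\Phi-U+\tfrac12\big|,$$

where the maximum is over all variables other than $p$, is therefore zero on $Z$.

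Let $\Omega$ be a relatively open set of parameters. A *cutoff* on $\Omega$ is a pair $(\chi,\Lambda)$ of smooth functions of the profile, defined for $p\in\Omega$ and independent of $o$, such that

$$0\le\chi\le1,\qquad \chi=1\ \text{ where }a\le\rho,\qquad\chi=0\ \text{ where }b\le\rho .$$

The cutoff is *controlled* at a profile if, at that profile,

$$\operatorname{sgn}(g_\nu)\,\partial_\nu\Lambda\ge|\partial_\nu\chi|\qquad\text{for all $\nu$ with } g_\nu\ne0. \tag{5}$$

With a cutoff we associate the function

$$\Theta=M\Big[\chi\cdot(st+t)+(1-\chi)\big((1-s)t+2s\big)+2\Lambda\Big].$$

**Lemma 6.1** *At a profile where the cutoff is controlled, $g_\nu\ne0$ implies $g_\nu\,\partial_\nu(\Psi+\Theta)>0$.*

*Proof* Since $g_\nu\neq0$, player $\nu$ does not control a parameter, so $\partial_\nu M=0$. Differentiation gives

$$\partial_\nu(\Psi+\Theta)=T_\nu+2M\big(\partial_\nu\Lambda-s(1-t)\,\partial_\nu\chi\big),$$

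where

$$T_s=g_s+2M(1-\chi)(1-t),\qquad T_t=g_t+2M\chi s,\qquad T_\nu=\partial_\nu\Psi\ \text{ otherwise}.$$

By (5), the second summand is zero or has the sign of $g_\nu$. For $\nu\ne s,t$, (1) shows that $T_\nu$ has the sign of $g_\nu$.

If $g_s>0$, then $T_s>0$. If $g_s<0$, then $a<\rho$ by (4), so $\chi=1$ and $T_s=g_s$. The argument for $t$ is the same, with $b<\rho$ and $\chi=0$. ∎

The next lemma provides cutoffs with $\Lambda$ bounded. They are controlled everywhere, except possibly on a band of heights that stays away from $F_\xi$.

**Lemma 6.2** *Let $\delta$ be small enough, depending only on the system $(q_l)$. Every $\bar p\notin Z$ has a neighborhood $\Omega$, disjoint from $Z$, with a cutoff satisfying $0\le\Lambda\le1$ and one of the following conditions.*

(A) *The cutoff is controlled at all profiles with $p\in\Omega$.*

(B) *We have $\mu>0$ on $\Omega$, and there are integers $k_0\ge1$ and $k_3$ such that:*

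- *the cutoff is controlled wherever $|k_0U-k_3|\ge4$;*
- *the interval $\{X:|k_0X-k_3|\le5\}$ is disjoint from $F_\xi$;*
- *$k_0E<1$ on $\Omega$.*

*Proof* Fix a smooth nondecreasing function $\varphi$ that equals $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac34,\infty)$. For any tester $z$, the function $1-\varphi(z)$ meets the requirements on $\chi$, because $\rho\le\frac14$. Below, $K$ denotes constants independent of $\delta$, $\xi$ and $\bar p$.

*Case 1: some residual of type (T1) or (T2) satisfies $|e_z|>2\mu$ at $\bar p$.* By (2), $g_z$ has a constant nonzero sign for $p$ near $\bar p$. Take $\chi=1-\varphi(z)$. Take $\Lambda=1-\chi$ if this sign is positive and $\Lambda=\chi$ otherwise. Then (A) holds.

Suppose from now on that Case 1 does not occur. Then $\mu>0$ at $\bar p$, since otherwise $\bar p\in Z$. In particular $H>0$. We have $|r_i-\delta Hr_{i-1}|\le\mu/16$, so by induction

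$$|r_i-(\delta H)^i|\le\mu/2\le r_8/2 .$$

Taking $i=8$ gives $r_8\le2(\delta H)^8$, and hence $|r_i-(\delta H)^i|\le(\delta H)^8$ for all $i$. With $\varepsilon=\mu/\lambda$ we obtain, at $\bar p$,

$$\tfrac12\delta H\le\lambda\le2\delta H,\qquad r_8\le2(\delta H)^8,\qquad\rho+\varepsilon\le5(\delta H)^7. \tag{6}$$

Let $n_i\ge1$ be an integer nearest to $1/h_i$. Put $\vartheta=\max_i|1/h_i-n_i|$ and $k_j=n_{2j+1}-n_{2j+2}$. The expression $q_l(\kappa)$ is multi-affine in the variables $1/h_i\ge1$, and $n_i\le2/h_i$. The mean value theorem gives

$$|q_l(\kappa)-q_l(k)|\le K\vartheta/H .$$

Fix $c_0\in(0,\frac18]$ with $Kc_0\le\frac12$ for this constant $K$.

*Case 2: $\vartheta\ge c_0H$.* Choose $i$ attaining $\vartheta$, write $h=h_i$, and put $\zeta=\varepsilon\nabla_{y_i}L$. For small $\delta$ and $p$ near $\bar p$ we have $\|\zeta\|_\infty\le2\varepsilon\le\frac14$. By (2), the marginal costs of counter $i$ are $\lambda(\nabla C_h(y_i)+\zeta)$.

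The derivatives of $\zeta$ in $s$ and $t$ are $O(\varepsilon)$. By Lemma 3.3(ii), there is therefore an absolute constant $K_1$ such that

$$\widetilde W=W(y_i,\zeta,h)+K_1\varepsilon h^{-2}(s+t)$$

is nondecreasing in $s$ and $t$. By the same estimate, $\widetilde W$ is within $K(\rho+\varepsilon)h^{-2}$ of $W(A_0,0,h)$ where $a\le\rho$, and within that distance of $W(B_0,0,h)$ where $b\le\rho$. At $\bar p$, (6), Lemma 3.3(iii) and $h\ge H$ give

$$(\rho+\varepsilon)h^{-2}\le5\delta^7H^5,\qquad W(A_0,0,h)-W(B_0,0,h)\ge c_0^2H^5/K .$$

So, for small $\delta$, there are numbers $W_1<W_2$ such that, for all $p$ near $\bar p$,

$$\widetilde W\ge W_2\ \text{ where } a\le\rho,\qquad \widetilde W\le W_1\ \text{ where } b\le\rho .$$

Take $\chi=\Lambda=\varphi\big((\widetilde W-W_1)/(W_2-W_1)\big)$. Condition (5) holds for counter $i$ by Lemma 3.3(i). It holds for $s$ and $t$ because their derivatives of $\chi$ are nonnegative, and are nonzero only where $a,b>\rho$, in which case (4) applies. Apart from $p$, no other variable occurs in $\chi$. Thus (A) holds.

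*Case 3: $\vartheta<c_0H$.* At $\bar p$ we have $|q_l(\kappa)|\le2\mu/H=2r_8<\frac12$. Hence the integer $q_l(k)$ has absolute value less than $1$, and so vanishes. The tuple $(k_0,\dots,k_3)$ is therefore admissible.

We also have $|\kappa_j-k_j|\le\frac14$ and $|\kappa_0\xi_i-\kappa_i|\le2$, so $|k_0\xi_i-k_i|\le3$ for $i=1,2$. By admissibility, the interval in (B) is disjoint from $F_\xi$.

All residuals at $\bar p$ are at most $K\delta H$ in absolute value, by (6) and $|H\kappa_j|\le1$. Hence $E(\bar p)\le K\delta H$. Since $k_0\le n_1-1\le1/H$, we get $k_0E<1$ near $\bar p$ when $\delta$ is small.

Let $z$ be the tester (T3) and put $\Delta=k_0U-k_3$. For $p$ near $\bar p$ we have $|e_z/\mu-\Delta|\le1$. By (2), $g_z$ has the sign of $\Delta$ whenever $|\Delta|\ge4$. Take

$$\chi=1-\varphi(z),\qquad\Lambda=\varphi(\Delta)(1-\chi)+(1-\varphi(\Delta))\chi .$$

Near any profile with $|\Delta|\ge4$, this is the pair used in Case 1. Thus (B) holds. ∎

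We now fix a rational $\delta$ as in Lemma 6.2. Using the fuel, we can obtain strict decrease away from $Z$.

**Proposition 6.3** *For every $\xi$ there is a continuous function $P'$ that vanishes for $p\in Z$ and decreases strictly along every improvement with $p\notin Z$. Moreover, $\Gamma_\xi$ has no improvement cycle.*

*Proof* We first show that near each $\bar p\notin Z$ there is a cutoff that is controlled everywhere. If $\mu(\bar p)=0$, this is Lemma 6.2(A). On $\{\mu>0\}$, put $\beta=\lambda(f_1-f_0)/\mu$ and

$$\chi=\varphi(\beta)(1-\varphi(z_+))+(1-\varphi(\beta))(1-\varphi(z_-)),$$

$$\Lambda=\varphi(\beta)\varphi(z_+)+(1-\varphi(\beta))(1-\varphi(z_-))+\frac{2\lambda}{\mu}\|\varphi'\|_\infty(f_0+f_1).$$

By (2), $g_{z_+}\ge\mu(\beta+2)>0$ where $\varphi(\beta)>0$, and $g_{z_-}\le\mu(\beta-2)<0$ where $\varphi(\beta)<1$. This gives (5) for $z_\pm$. For the fuel players, whose marginal costs are nonnegative, (5) follows from the last term of $\Lambda$.

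Choose countably many continuous functions $\phi_j(p)\ge0$ whose positivity sets cover the complement of $Z$. Take each with compact support disjoint from $Z$ and contained in the domain of an everywhere controlled cutoff, with associated function $\Theta_j$. Choose $\alpha_j>0$ so small that

$$P'=\sum_j\alpha_j\phi_j(p)\,(\Psi+\Theta_j)$$

converges uniformly. The marginal cost $g_\nu$ is constant along a move of player $\nu$. Hence Lemma 6.1 shows that $P'$ has the stated properties.

It follows that there is no improvement cycle with $p\notin Z$. For $p\in Z$ only the observer can improve, and only in one direction. ∎

**Theorem 6.4** *If $F_\xi$ is thick, then $\Gamma_\xi$ is a GPG.*

*Proof* Take $\gamma$ from Lemma 3.1(ii) with $F=F_\xi$. Put $\gamma_+=\max(\gamma,0)$, $\gamma_-=\min(\gamma,0)$ and

$$G_0=(1+o)\gamma(U).$$

For $p\in Z$ only the observer can improve, and his marginal cost is $U-\frac12$. So $G_0$ decreases strictly along all improvements with $p\in Z$. We extend $G_0$ from $\{p\in Z\}$ to a continuous function that does not increase along any improvement.

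*Local construction.* Take $\Omega$ and a cutoff from Lemma 6.2. Since $0\le\Lambda\le1$, we have $0\le\Theta\le4M$. Define

$$U_+=\tfrac12+\Phi+\frac{\Theta-4M}{1+o},\qquad U_-=\tfrac12+\Phi+\frac{\Theta}{1+o},$$

$$G_\Omega=(1+o)\big(\gamma_+(U_+)+\gamma_-(U_-)\big).$$

Then $|U_\pm-U|\le E(p)$. If $\varpi$ is the modulus of continuity of $\gamma$, it follows that

$$|G_\Omega-G_0|\le4\,\varpi(E(p)). \tag{7}$$

We claim that $G_\Omega$ does not increase along improvements with $p\in\Omega$.

Consider first an improvement of a player $\nu$ other than the observer. Then $\partial_\nu U_\pm=\partial_\nu(\Psi+\Theta)/(1+o)$. At a point of the segment where the cutoff is controlled, Lemma 6.1 shows that $U_+$ and $U_-$ are locally decreasing in the direction of the move. At any other point, (B) holds and $|k_0U-k_3|<4$. Then $|k_0U_\pm-k_3|<5$, so $\gamma_\pm(U_\pm)$ are locally constant. Thus $G_\Omega$ is locally nonincreasing along the whole segment, and hence nonincreasing.

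Consider now the observer, whose marginal cost is $\Phi$. Neither $\Phi$ nor $\Theta$ depends on $o$. Hence $U_+$ is nondecreasing in $o$, $U_-$ is nonincreasing in $o$, and $U_+\le\frac12+\Phi\le U_-$.

- If $\Phi>0$, then $G_\Omega=(1+o)\gamma_+(U_+)$, which is nondecreasing in $o$.
- If $\Phi<0$, then $G_\Omega=(1+o)\gamma_-(U_-)$, which is nonincreasing in $o$.

This proves the claim.

*Gluing.* Choose a locally finite partition of unity $(\phi_j)$ on the complement of $Z$, subordinate to sets $\Omega_j$ as above. Set

$$G=\sum_j\phi_j(p)\,G_{\Omega_j}\ \text{ for } p\notin Z,\qquad G=G_0\ \text{ for } p\in Z.$$

The bound (7) holds for $G$ as well. Since $E$ is continuous and vanishes on $Z$, the function $G$ is continuous on the whole cube. It does not increase along any improvement, and it decreases strictly when $p\in Z$.

With $P'$ from Proposition 6.3, the sum $G+P'$ is therefore a potential. Lemma 2.2 completes the proof. ∎

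## 7 The set of generalized potential games

**Theorem 7.1** *There is an integer $N_0$ such that the following statements hold for every $N\ge N_0$.*

(a) *The set $\mathcal P_N$ is analytic. For every analytic set $S\subset[0,1]$ there are games $\Gamma^0,\Gamma^1\in\mathcal G_N$ such that, for $t\in[0,1]$,*

$$(1-t)\Gamma^0+t\,\Gamma^1\ \text{ is a GPG}\iff t\in S .$$

*In particular, $\mathcal P_N$ is not Borel.*

(b) *The set of games in $\mathcal P_N$ with rational costs is $\Sigma^1_1$-complete.*

*The games on the segments in* (a)*, and those used for the hardness in* (b)*, can be taken without improvement cycles.*

*Proof* *Upper bounds.* By Lemma 2.2 and its proof, a game is a GPG if and only if there is a uniformly continuous function $P$ on the rational points of the cube with the following property: for every $j$ there is an $i$ such that $P$ drops by at least $1/i$ along each rational improvement with gain above $1/j$. This property is arithmetical, and hence Borel, in the game and in a code for $P$. So $\mathcal P_N$ is analytic, and its rational points form a $\Sigma^1_1$ set.

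*Coding.* Identify binary sequences with points of the middle-thirds Cantor set $\mathcal C$. The map

$$\iota(n_1,n_2,\dots)=0^{n_1}1\,0^{n_2}1\cdots$$

is a homeomorphism from $\mathbb N^{\mathbb N}$ onto a subset of $\mathcal C$ with countable complement. For a closed set $T\subset[0,1]$ put

$$T^*=\{\tfrac12\}\cup\{\tfrac12\pm2^{-j}(1+X):\ j\ge2,\ X\in T\}.$$

This set is closed. It is countable if $T$ is countable, and thick otherwise.

*Proof of* (a). Enumerate the rational open boxes of $\mathbb R^2$ as $B_1,B_2,\dots$. Compute finite unions $I_j$ of rational open intervals such that $I_j\cap\mathcal C$ consists of the points whose $j$th binary symbol is $1$. The set

$$\mathcal O=\bigcup_j I_j\times B_j$$

is effectively open, and every open subset of $\mathbb R^2$ is its section at some $\xi_1\in\mathcal C$. Let $\Gamma_\xi$ be the corresponding family of games. It does not depend on $S$.

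Write $S$ as the projection of a closed set $Q\subset[0,1]\times\mathbb N^{\mathbb N}$. Let $T$ be the closure in $[0,1]\times\mathcal C$ of

$$\{(t,\iota(n_1,n_2,\dots)):\ (t,(n_1,n_3,n_5,\dots))\in Q\}.$$

Taking the closure adds only points whose second coordinate lies in the countable complement of the range of $\iota$. Since the even-indexed terms are free, the section $T_t$ is uncountable exactly when $t\in S$.

The set $\{(t,X):t\in[0,1],\ X\in(T_t)^*\}$ is closed in $\mathbb R^2$. Choose $\xi_1$ so that its complement is the section of $\mathcal O$ at $\xi_1$. Then $F_{(\xi_1,t)}=(T_t)^*$. By Theorems 5.2 and 6.4, the game $\Gamma_{(\xi_1,t)}$ is a GPG exactly when $t\in S$. This game depends affinely on $t$. Taking $S$ non-Borel shows that $\mathcal P_N$ is not Borel.

*Proof of* (b). By Kleene's normal form [14, Chap. 16], there is a uniformly computable sequence of trees $\mathcal T_n$ on $\mathbb N$, $n\ge1$, such that the set of $n$ for which $\mathcal T_n$ has an infinite branch is $\Sigma^1_1$-complete. Let $T_n\subset\mathcal C$ consist of the sequences having no prefix

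$$0^{n_1}1\cdots0^{n_{2j-1}}1\qquad\text{with }(n_1,n_3,\dots,n_{2j-1})\notin\mathcal T_n .$$

Then $T_n$ is uncountable exactly when $\mathcal T_n$ has an infinite branch. The sets $\mathbb R\setminus T_n^*$ are effectively open, uniformly in $n$. Apply the construction to

$$\mathcal O=\bigcup_{n\ge1}\ \mathbb R\times\Big(\frac{2}{2n+1},\frac2{2n-1}\Big)\times(\mathbb R\setminus T_n^*).$$

Here $F_{(0,1/n)}=T_n^*$. The rational game $\Gamma_{(0,1/n)}$ is computable from $n$. By Theorems 5.2 and 6.4, it is a GPG exactly when $\mathcal T_n$ has an infinite branch.

We have used two fixed families of games. Let $N_0$ be the larger of their numbers of players. Adding players who have zero cost and do not affect the others changes neither membership in the class of GPGs nor the absence of cycles. The last assertion follows from Proposition 6.3. ∎

The first consequence concerns certificates such as those of [12].

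**Corollary 7.2** *For $N\ge N_0$ there is a GPG in $\mathcal G_N$ with rational costs that has neither a computable nor a semialgebraic potential.*

*Proof* Consider the rational games having a potential whose values at rational points can be approximated by an algorithm. They form an arithmetical set: in the upper bound above, replace the quantifier over $P$ by a quantifier over programs.

For each bound on the number and degrees of the defining polynomials, the existence of a semialgebraic potential is a sentence of the theory of the real field. It is decidable by Tarski's theorem. So the rational games with a semialgebraic potential are computably enumerable.

The union of these two sets is arithmetical and consists of GPGs. By Theorem 7.1(b), it does not contain all rational GPGs. ∎

The second consequence concerns characterizations by cycles. Following Auslander's prolongations [3], define closed relations $R_\alpha$ on the cube for all countable ordinals $\alpha$:

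- $R_0$ is the closure of the union of the diagonal and the set of improvements;
- $R_{\alpha+1}=R_\alpha\circ R_\alpha$;
- for limit $\alpha$, $R_\alpha$ is the closure of $\bigcup_{\beta<\alpha}R_\beta$.

A game has a *cycle of order $\alpha$* if $(x',x)\in R_\alpha$ for some improvement $x\to x'$. The first statement below is a direct consequence of a theorem of Levin [9]. The second shows that it cannot be truncated.

**Corollary 7.3** *A game in $\mathcal G_N$ is a GPG if and only if it has no cycle of any countable order. For $N\ge N_0$ and every countable ordinal $\alpha$, some game in $\mathcal G_N$ has no cycle of order $\alpha$ and is not a GPG.*

*Proof* By induction, a potential satisfies $P(x)\ge P(x')$ for all $(x,x')\in R_\alpha$. This excludes cycles of every order.

Conversely, the increasing family of closed sets $R_\alpha$ stabilizes at a countable ordinal, and its final value $R$ is a closed preorder. Levin's theorem states that, for a closed preorder $R$ on a compact metric space, there is a continuous $P$ with $P(x)\ge P(x')$ for $(x,x')\in R$, and with strict inequality if also $(x',x)\notin R$. In the absence of cycles, this $P$ is a potential.

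For the second statement, the map $\Gamma\mapsto R_\alpha(\Gamma)$ into the space of compact relations is Borel. Indeed, $R_0$ is lower semicontinuous in $\Gamma$, and composition is upper semicontinuous. At a limit stage, $R_\alpha$ meets an open set exactly when some earlier $R_\beta$ does.

For each $j$, the pairs $(\Gamma,R)$ such that $R$ contains the reverse of an improvement with gain at least $1/j$ form a closed set. So the games without a cycle of order $\alpha$ form a Borel set containing $\mathcal P_N$. By Theorem 7.1(a), the inclusion is strict. ∎

**Remark 7.1** Our games have no coupled constraints, and each player solves a linear problem on $[0,1]$. The hardness results therefore carry over to larger classes, such as polynomial games with jointly convex constraints. They leave the convergence theorems of [5] intact, as well as the simple sufficient conditions given there.

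**Remark 7.2** The number $N_0$ comes from a Diophantine representation, and we have not tried to compute it. The theorem says nothing about small numbers of players. It also concerns Definition 2.1 specifically, in which the potential is continuous and moves with zero gain impose no condition. We make no claim about discontinuous potentials, or about ordinal potentials in the two-sided sense of [11].
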